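# Replicated interpolation for optimizing Gaussian processes from few distinct points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the cost of changing the input of an experiment or a simulator, we ask how many distinct points are needed to optimize a Gaussian process from $T$ noisy evaluations. For a Matérn prior of smoothness $\nu$ on $[0,1]^d$, the existing general guarantee is $\widetilde O(T^{d/(2\nu+d)})$ points. We show that the answer is $\Theta((\log T)^{1+d/(2\nu)})$ for every $\nu>0$ and every $d$. With this many points and switches, an elimination algorithm has Bayesian regret $\widetilde O(\sqrt T)$, which we prove is optimal up to logarithmic factors. With a budget of smaller order, every algorithm has regret $T^{1-o(1)}$. In the absence of noise, the smallest expected error after $m$ evaluations is $\exp(-\Theta(m^{2\nu/(2\nu+d)}))$. The main tool is an exponential tail bound for the number of near-optimal dyadic cubes of a Gaussian field, counted over all scales at once.

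## 1. Introduction

Optimizing a function from noisy evaluations is a basic task in machine learning and stochastic simulation, and a Gaussian process (GP) prior is a standard model for it [25]. In many applications a new input costs much more than a repeated one. An apparatus may have to be reconfigured, or a prototype built. Posterior computation has the same asymmetry: replicates can be averaged, so its cubic cost depends on the number of distinct inputs only [3, 5].

This has led to algorithms that evaluate a few candidates many times [9]. Their analysis bounds the number of candidates by the maximum information gain, which grows polynomially with the horizon for kernels of finite smoothness. It leaves open how many candidates are actually required.

In this work we determine that number, up to a constant factor, for all Matérn priors.

### 1.1. Problem setup

Let $\Omega=[0,1]^d$ and $\nu>0$. Let $f$ be a centered stationary Gaussian field on $\mathbb R^d$ with continuous paths, whose spectral density $\rho$ satisfies

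$$
c\,(1+|\lambda|^2)^{-\nu-d/2}\le \rho(\lambda)\le C\,(1+|\lambda|^2)^{-\nu-d/2}. \tag{1.1}
$$

This includes the Matérn kernel of smoothness $\nu$ with any length scale. In round $t$, a possibly randomized algorithm uses its past observations to choose $x_t\in\Omega$. It then observes

$$
y_t=f(x_t)+\sigma\zeta_t,
$$

where $\sigma\ge0$ and the $\zeta_t$ are independent standard normal variables, independent of $f$. Put $f^*=\max_\Omega f$ and $\Delta(x)=f^*-f(x)$, and let $\mathcal X$ be the set of evaluated points. The *Bayesian regret* and the *optimization error* are

$$
R_T=\mathbb E\sum_{t=1}^T\Delta(x_t),\qquad \mathrm{err}=\min_{x\in\mathcal X}\Delta(x).
$$

The expectation includes the draw of $f$. Over $T$ rounds we have $R_T\ge T\,\mathbb E[\mathrm{err}]$. An algorithm has *budget* $m$ if $|\mathcal X|\le m$ on every run.

Calandriello et al. [9] modified GP-UCB so that it visits $O(\gamma_T)$ distinct points and keeps its regret guarantee, where $\gamma_T$ is the maximum information gain. Their result is stated with high probability for finite candidate sets. Combined with the usual estimates [25, 26], it gives

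$$
m=\widetilde O\big(T^{d/(2\nu+d)}\big),\qquad \text{regret}=\widetilde O\big(T^{(\nu+d)/(2\nu+d)}\big). \tag{1.2}
$$

For general $\nu$ and $d$, we know of no better bound on $m$ and of no lower bound.

Smaller regret is known in special cases. Scarlett [22] obtained nearly matching bounds of order $\sqrt T$ for $d=1$ and $\nu>2$, with the upper bound holding on an event of high prior probability. Wang, Tan and Scarlett [28] obtained $O(\sqrt T\log T)$ for Brownian motion. Iwazaki [16] proved a high-probability bound of $\widetilde O(\sqrt T)$ for sufficiently smooth Matérn kernels in any dimension. The smooth results use quadratic growth around the maximizer, which fails for $\nu<2$. The number of distinct points is not the subject of these works.

When $\sigma=0$, our question concerns the average-case complexity of global optimization. The general bounds on the expected error in [15] are polynomial in $m$. Much faster convergence is known for smooth paths with a nondegenerate maximum, with constants that depend on the path [13]. For Brownian motion, the expected error can decay faster than any polynomial [11]. Grill, Valko and Munos [14] showed in that case that $O(\log^2(1/\varepsilon))$ evaluations on average give $\mathbb P(\mathrm{err}>\varepsilon)\le\varepsilon$. The lower bound of Calvin [10] excludes exponential convergence but does not reach this order.

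### 1.2. Contributions

Write

$$
\beta=\frac{2\nu}{2\nu+d},\qquad\text{so that}\qquad \frac1\beta=1+\frac d{2\nu}.
$$

- We bound the near-optimal region of $f$ at all scales. The expected number of cubes of side $2^{-j}$ that come within $2^{-j\nu}$ of the maximum is bounded (Lemma 4.1). Their total number over $J$ scales is $O(J+t)$ with probability $1-e^{-t}$ (Theorem 4.2).
- For every $m$, we give an algorithm with budget $m$ and fewer than $m$ switches whose regret is $O(\sigma\sqrt{mT}+m^{1-\beta}+Te^{-cm^\beta})$ (Theorem 5.1). Taking $m\asymp(\log T)^{1/\beta}$ reduces the number of points in (1.2) from polynomial to polylogarithmic, and the regret to $\widetilde O(\sqrt T)$.
- We prove that every algorithm with budget $m$ has regret at least $Te^{-Cm^\beta}$ (Theorem 6.1), so this number of points is optimal. For $\nu<2$ the same number is needed even on average (Theorem 6.2), which also shows that the bound of [14] is optimal. For $\sigma>0$, regret of order $\sqrt T/\log^2T$ is unavoidable with any budget (Theorem 6.4).

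### 1.3. Organization

Section 2 compares the worst-case and Bayesian versions of the question. Section 3 describes the local approximation step, and Section 4 bounds the number of cubes on which it is performed. Section 5 assembles the algorithm. Section 6 contains the lower bounds. The longer proofs are in the appendices.

### 1.4. Notation

The letters $c,C$ denote positive constants that depend only on $d$ and the kernel, and may change between occurrences. Let $\mathcal Q_j$ be the family of closed dyadic subcubes of $\Omega$ of side $2^{-j}$; we call $j$ their level. A cube $Q$ has center $x_Q$, and $2Q$ is the open cube with the same center and twice the side. Set

$$
\eta_j=2^{-j\nu},\qquad \Delta(Q)=\min_{x\in Q}\Delta(x).
$$

Let $V$ be the space of polynomials of total degree at most $\lfloor\nu\rfloor$, and let $D=\dim V$. By (1.1), the Cameron–Martin space $\mathbb H$ of $f$ is $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm. We denote its norm by $\|\cdot\|$. For functions, $\|\cdot\|_\infty$ is the supremum norm on $\Omega$.

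## 2. Two perspectives on Gaussian process optimization

In the worst-case formulation, $f$ is an arbitrary element of the unit ball of $\mathbb H$. The minimax regret is then $T^{(\nu+d)/(2\nu+d)}$ up to logarithms [20, 23]. Any $m$ points miss a cube of side about $m^{-1/d}$, and that cube can hold a bump of unit norm and height about $m^{-\nu/d}$ [8]. Hence the regret is at least of order $Tm^{-\nu/d}$, and the number of points in (1.2) is essentially necessary.

In the Bayesian formulation, a small hidden bump matters only where $f$ is already close to its maximum. The worst-case example makes this true everywhere by taking $f$ to be flat. Under the prior, a large flat region just below the maximum is unlikely, because each part of it has a chance of rising higher. Information gain does not record this effect, since it does not depend on the observed values.

To bound expected regret under a fixed budget, we need to control this effect outside an event of probability $T^{-1}$. Section 4 provides such a bound.

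## 3. Replicated interpolation

The local step of the algorithm first selects a small point set that is stable for $V$. It then reduces the noise by repeated evaluation on that set. This separation is used in phased elimination [18] and, for least-squares approximation, by Adcock et al. [1]. Local polynomial models are also standard for smooth bandits [19].

For a cube $Q$, define

$$
\mathrm{osc}(Q)=\min_{v\in V}\max_{x\in Q}|f(x)-v(x)|.
$$

**Lemma 3.1.** *For every cube $Q\subset\mathbb R^d$ of side $h\le1$ and every $t\ge1$,*

$$
\mathbb P\big(\mathrm{osc}(Q)>Ch^\nu\sqrt t\big)\le e^{-t}.
$$

The proof is in Appendix A.3.

To keep the regret small, we must interpolate from points that are themselves nearly optimal. These form a set of irregular shape. We therefore use Fekete points, also known as a barycentric spanner [4].

**Lemma 3.2.** *Let $A$ be a nonempty compact subset of a cube $Q$. There are $k\le D$ points $z_i\in A$ and polynomials $\ell_i\in V$, depending only on $A$, such that for all real numbers $\bar y_i$,*

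$$
\max_{x\in A}\Big|f(x)-\sum_{i=1}^k\bar y_i\ell_i(x)\Big|\le(1+D)\,\mathrm{osc}(Q)+D\max_i|\bar y_i-f(z_i)|. \tag{3.1}
$$

*Proof.* Let $v_1,\dots,v_k\in V$ restrict to a basis of $V|_A$. Choose $z_1,\dots,z_k\in A$ to maximize $|\det(v_l(z_i))|$. By Cramer's rule, the associated Lagrange functions satisfy $|\ell_i|\le1$ on $A$. Also $v=\sum_iv(z_i)\ell_i$ on $A$ for every $v\in V$. Apply this identity to the minimizer in the definition of $\mathrm{osc}(Q)$ and use the triangle inequality. ∎

## 4. Contending cubes

Call $Q\in\mathcal Q_j$ *contending* if $\Delta(Q)\le\eta_j$, and let $N_j$ be the number of such cubes. Counts of this kind underlie the near-optimality dimension [7, 24]. We show that under (1.1) they do not grow with $j$.

### 4.1. A single scale

**Lemma 4.1.** *For every $j\ge0$, $\mathbb E N_j\le C$.*

The proof is in Appendix B.1. Adding a bump of bounded norm to a contending cube moves the maximizer next to that cube, and the maximizer can be next to only boundedly many cubes. Molchan [21] used this kind of comparison for fractional Brownian motion. A direct change of measure loses an unbounded factor, which we avoid by exponential tilting and induction on $j$.

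### 4.2. All scales

**Theorem 4.2.** *For all $J\ge0$ and $t\ge1$,*

$$
\mathbb P\Big(\sum_{j=0}^JN_j>C(J+t)\Big)\le e^{-t}.
$$

The proof is in Appendix B.2. Suppose that $f$ stays below a level $M$ and approaches it in $n$ suitably separated cubes, which may be nested. We can raise $f$ on any subset of these cubes. The subset can then be recovered from the amounts by which the new function exceeds $M$, starting at the coarsest scale. Thus each such path has $2^n$ images, and no two paths share an image. A change of measure shows that such paths have exponentially small probability.

This is an argument of Peierls type, related in spirit to those used for wetting transitions [12]. It needs no Markov property and no assumption on the shape of $f$ near its maximum.

## 5. Algorithm and regret bounds

A *block* is a run of consecutive evaluations at one selected point. The constants $C_1$ and $c_0$ below depend only on $d$ and the kernel, and are fixed in Appendix C. Ties are broken lexicographically.

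> **Algorithm 1. Elimination by replicated interpolation**
>
> **Input:** a budget $m\ge1$ and the noise level $\sigma$.
>
> 1. Set $L=c_0m^\beta$. If $L<1$, evaluate one fixed point forever.
> 2. Set $J=\lceil L/(\nu\log2)\rceil$ and $A_0=\Omega$. Let $q$ be the least integer with $2^{q\nu}\ge C_1\sqrt L$.
> 3. For each phase $j=0,\dots,J-1$:
>    - Set $n_j=\max\{1,\lceil C_1\sigma^2L/\eta_j^2\rceil\}$.
>    - For each $P\in\mathcal Q_{j+q}$ that meets $A_j$, select the points of Lemma 3.2 for $A_j\cap P$. Evaluate each in a block of length $n_j$. Form $p_P=\sum_i\bar y_i\ell_i$ from the block averages.
>    - Set $U=\max_P\max_{A_j\cap P}p_P$ and
>      $$A_{j+1}=\bigcup_P\{x\in A_j\cap P:\ p_P(x)\ge U-\eta_{j+1}/2\}.$$
> 4. Evaluate one point of $A_J$ forever.
>
> **Safeguard:** if a new block is requested after $m$ blocks, remain at the current point forever.

Every $A_j$ is nonempty and compact, so the algorithm is well defined. The safeguard guarantees at most $m$ distinct points and at most $m-1$ switches on every run.

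**Theorem 5.1.** *For all $m,T\ge1$ and $\sigma\ge0$, Algorithm 1 satisfies*

$$
R_T\le C\Big(\sigma\sqrt{mT}+m^{1-\beta}+Te^{-cm^\beta}\Big). \tag{5.1}
$$

*If $\sigma=0$, its first $m$ evaluations satisfy $\mathbb E[\mathrm{err}]\le Ce^{-cm^\beta}$.*

The proof combines Sections 3 and 4 and is given in Appendix C.

**Computational complexity.** The algorithm solves at most $m$ interpolation problems, each of size at most $D$. It never forms a kernel matrix. Selecting the points and computing $U$ require maximizing explicit polynomials over semialgebraic sets of fixed dimension. We treat these maximizations as subroutines, as is customary for acquisition functions. They use no evaluations of $f$.

**Regret bounds.** The first term of (5.1) is the regret of a bandit with $m$ arms. The second is the cost of visiting each selected point once. The third is the price of the budget.

The exponent $\beta$ arises as follows. To have failure probability $e^{-L}$, each contending cube must be divided into about $L^{d/(2\nu)}$ pieces. By Theorem 4.2, there are $O(L)$ contending cubes down to accuracy $e^{-L}$. Hence $m\asymp L^{1+d/(2\nu)}$ points suffice.

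## 6. Lower bounds

### 6.1. The number of distinct points

The next two theorems hold for all randomized adaptive algorithms and all $\sigma\ge0$. The total number of evaluations may be random, provided that it is finite. The proofs are in Appendices D.1 and D.2.

**Theorem 6.1.** *Every algorithm with budget $m$ satisfies $\mathbb E[\mathrm{err}]\ge e^{-Cm^\beta}$. In particular, $R_T\ge Te^{-Cm^\beta}$.*

The proof uses rare paths that are nearly flat. For rough priors, the same number of points is also needed on a set of paths of constant probability.

**Theorem 6.2.** *Let $\nu<2$ and let $\varepsilon>0$ be sufficiently small. Every algorithm with $\mathbb P(\mathrm{err}>\varepsilon)\le\varepsilon$ satisfies*

$$
\mathbb P\Big(|\mathcal X|\ge c\,(\log(1/\varepsilon))^{1+d/(2\nu)}\Big)\ge c.
$$

**Remark 6.3 (Brownian motion).** Let $\mathsf P$ be the law on $[0,1]$ of $X=Z+W$, where $W$ is a Brownian motion and $Z\sim N(0,1/(2\theta))$ is independent of it. Let $\mathsf Q$ be the law of the stationary Ornstein–Uhlenbeck process with drift $-\theta X$, which satisfies (1.1) with $\nu=1/2$. Girsanov's formula and the Cauchy–Schwarz inequality give

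$$
\mathbb E_{\mathsf P}(d\mathsf Q/d\mathsf P)^2\le\big(\mathbb E_{\mathsf P}e^{6\theta^2\int_0^1X^2}\big)^{1/2},
$$

which is finite for small $\theta$. Hence $\mathsf Q(A)\le C\,\mathsf P(A)^{1/2}$ for every event $A$.

Take an algorithm for $W$ with $\mathbb P(\mathrm{err}>\varepsilon)\le\varepsilon$, and run it on $X-X_0$ at the cost of one more evaluation. Under $\mathsf Q$ it satisfies the hypothesis of Theorem 6.2 with $C\sqrt\varepsilon$ in place of $\varepsilon$. The conclusion transfers back to $\mathsf P$ by the same inequality. Thus $\Omega(\log^2(1/\varepsilon))$ evaluations are needed on average, matching [14].

### 6.2. Regret without a budget

**Theorem 6.4.** *For every $\sigma>0$ there is $c_\sigma>0$ such that, for all sufficiently large $T$, every algorithm has $R_T\ge c_\sigma\sqrt T/\log^2T$.*

The proof, in Appendix D.3, extends the translation argument of [22, 28] to all $\nu$ and $d$. Theorems 5.1, 6.1 and 6.4 together answer the question of Section 1.

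**Corollary 6.5.** *Fix $\nu>0$ and $d\ge1$.*

1. *For fixed $\sigma>0$, a budget of $m=\lceil C(\log T)^{1+d/(2\nu)}\rceil$ points gives*
$$R_T=O\big(\sqrt T(\log T)^{1/2+d/(4\nu)}\big).$$
*This regret is optimal among all algorithms up to logarithmic factors.*
2. *For $a\in(0,1)$, every algorithm with budget $m$ and $R_T\le T^{1-a}$ has $m\ge c\,(a\log T)^{1+d/(2\nu)}$.*
3. *For $\sigma=0$, the smallest expected error after $m$ evaluations is $\exp(-\Theta(m^{2\nu/(2\nu+d)}))$ as $m\to\infty$.*

An algorithm with $m-1$ switches has budget $m$, so the required number of switches has the same order as the required number of points.

## 7. Conclusion

Under a Matérn prior, near-optimal Bayesian regret requires a budget of $\Theta((\log T)^{1+d/(2\nu)})$ distinct points. All remaining evaluations can be replicates. The same analysis determines the average-case error of noiseless optimization up to the constant in the exponent.

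We have not determined the exact power of $\log T$ in the regret, or the optimal *expected* number of points when $\nu\ge2$. The algorithm uses knowledge of the prior and the noise level. Its constants grow quickly with $d$, and we have not tried to optimize them.

## Appendix A. Gaussian estimates

### A.1. Standard facts

**Change of measure** [6]. There is a linear map $g\mapsto\xi(g)$ from $\mathbb H$ to centered Gaussian variables, with $\operatorname{Var}\xi(g)=\|g\|^2$, such that for measurable $F\ge0$,

$$
\mathbb EF(f+g)=\mathbb E\big[F(f)e^{\xi(g)-\|g\|^2/2}\big],\qquad
\mathbb EF(f)=\mathbb E\big[F(f+g)e^{-\xi(g)-\|g\|^2/2}\big]. \tag{A.1}
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb P(f+g\in A)\le e^{\|g\|^2/2}\,\mathbb P(f\in A)^{1/2}. \tag{A.2}
$$

Here $A$ may also depend on randomness independent of $f$.

**Suprema** [2]. Let $G$ be a centered continuous Gaussian process on a compact set, with variances at most $v^2$. The Borell–TIS inequality states that

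$$
\mathbb P(\sup G>\mathbb E\sup G+z)\le e^{-z^2/(2v^2)}.
$$

Suppose that the index set is a fixed cube, that $v\le C$, and that

$$
\mathbb E|G(x)-G(y)|^2\le C|x-y|^{\min(\nu,1)}. \tag{A.3}
$$

Then Dudley's entropy bound gives $\mathbb E\sup|G|\le Cv\sqrt{\log(2+1/v)}$. The field $f$ satisfies (A.3), by (1.1) and the inequality $|e^{iz}-1|^2\le4|z|^{\min(\nu,1)}$. In particular, $\|f\|_\infty$ has Gaussian tails.

**Small balls.** For $0<\eta\le1$,

$$
\mathbb P(\|f\|_\infty\le\eta)\ge\exp(-C\eta^{-d/\nu}). \tag{A.4}
$$

For the Matérn field this is [27, Lemma 3]. It extends to (1.1) by Anderson's inequality, since a multiple of the Matérn field is, in law, the sum of $f$ and an independent centered Gaussian field.

**An interior maximum.** Let $\Omega'=[-1,2]^d$. Let $\mathcal G$ be the event that

$$
0\le f^*-f\le3\ \text{ on }\Omega',\qquad f^*-f\ge1\ \text{ on }\Omega'\setminus[1/4,3/4]^d.
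$$

Choose a smooth $g_0\ge0$ supported in $[1/4,3/4]^d$ with maximum $2$. Then $\mathcal G$ contains the event $\{\sup_{\Omega'}|f-g_0|\le1/4\}$. Elements of $\mathbb H$ lie in the support of the law of $f$ [6], so $p_0:=\mathbb P(\mathcal G)>0$.

### A.2. Bump functions

Fix a smooth $b:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1/2,1/2]^d$ and is supported in $(-1,1)^d$. For $Q\in\mathcal Q_j$, put

$$
b_Q(x)=\eta_j\,b(2^j(x-x_Q)),\qquad w_Q(x)=b(2^{j+1}(x-x_Q)).
$$

Thus $b_Q=\eta_j$ on $Q$, and $b_Q$ is supported in $2Q$. The function $w_Q$ is supported in the interior of $Q$, and $w_Q(x_Q)=1$. Each point lies in at most $2^d$ of the cubes $2Q$ with $Q\in\mathcal Q_j$.

**Lemma A.1.** *For $Q\in\mathcal Q_j$, we have $\|w_Q\|\le C2^{j\nu}$. For any finite family of dyadic cubes, of arbitrary levels, and any real coefficients $a_Q$,*

$$
\Big\|\sum_Qa_Qb_Q\Big\|^2\le C\sum_Qa_Q^2.
$$

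*Proof.* Let $s=\nu+d/2$, $G_j=\sum_{Q\in\mathcal Q_j}a_Qb_Q$ and $\tau_j^2=\sum_{Q\in\mathcal Q_j}a_Q^2$. Scaling and bounded overlap give

$$
\|G_j\|_{H^r}\le C_r2^{j(r-s)}\tau_j
$$

for integers $r\ge0$. Hölder's inequality in the Fourier domain extends this to real $r\ge0$. The same scaling gives the bound on $w_Q$. For $j\le k$,

$$
|\langle G_j,G_k\rangle_{H^s}|\le\|G_j\|_{H^{2s}}\|G_k\|_{L^2}\le C2^{-(k-j)s}\tau_j\tau_k.
$$

Sum over $j$ and $k$, using $2\tau_j\tau_k\le\tau_j^2+\tau_k^2$. ∎

### A.3. Proof of Lemma 3.1

By stationarity, take $Q=[0,h]^d$. The field $F(x)=h^{-\nu}f(hx)$ has spectral density at most $C|\lambda|^{-2\nu-d}$. In law, $F=F_0+F_1$, where $F_0$ and $F_1$ are independent stationary fields carrying the frequencies $|\lambda|\le1$ and $|\lambda|>1$. The field $F_0$ is smooth.

Put $r=\lfloor\nu\rfloor+1$, so that $r>\nu$. Both integrals

$$
\int_{|\lambda|\le1}|\lambda|^{2r-2\nu-d}\,d\lambda,\qquad\int_{|\lambda|>1}|\lambda|^{\min(\nu,1)-2\nu-d}\,d\lambda
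$$

are finite. Hence $F_1$ and each partial derivative of $F_0$ of order $r$ have bounded variance and satisfy (A.3), uniformly in $h$.

By Dudley's bound and the Borell–TIS inequality, all these fields are bounded by $C\sqrt t$ on $\Omega$ with probability at least $1-e^{-t}$. On that event, the Taylor polynomial of $F_0$ of degree $r-1$ approximates $F$ within $C\sqrt t$. Rescaling proves the lemma. ∎

## Appendix B. Contending cubes

### B.1. Proof of Lemma 4.1

Define

$$
Z_j=\sum_{Q\in\mathcal Q_j}\mathbb E\,e^{-\Delta(Q)/\eta_j}.
$$

Then $Z_0=1$ and $\mathbb EN_j\le eZ_j$. By induction, it suffices to prove $Z_j\le C$ whenever $Z_j\ge Z_{j-1}$, with $C$ independent of $j$.

Fix such a $j$. Let $\widetilde{\mathbb P}$ be the probability measure on pairs $(f,Q)$ that has density $e^{-\Delta(Q)/\eta_j}/Z_j$ with respect to the prior times counting measure on $\mathcal Q_j$. The gap of a cube is at least the gap of its parent. Hence

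$$
\widetilde{\mathbb E}\,e^{(1-2^{-\nu})\Delta(Q)/\eta_j}=\frac1{Z_j}\sum_{Q\in\mathcal Q_j}\mathbb E\,e^{-\Delta(Q)/\eta_{j-1}}\le\frac{2^dZ_{j-1}}{Z_j}\le2^d.
$$

So there is a constant $K$ with $\widetilde{\mathbb P}(\Delta(Q)\ge K\eta_j)\le1/4$.

Set $g_Q=Kb_Q$. By Lemma A.1, $\|g_Q\|^2\le a$ for a constant $a$. Since $0\le g_Q\le K\eta_j$, adding $g_Q$ to $f$ changes $\Delta(Q)$ by at most $K\eta_j$. The first identity in (A.1) therefore gives

$$
\mathbb E\big[e^{\xi(g_Q)}e^{-\Delta(Q)/\eta_j}\big]\le e^{a/2+K}\,\mathbb E\,e^{-\Delta(Q)/\eta_j}.
$$

Summing over $Q$ shows that $\widetilde{\mathbb E}e^{\xi(g_Q)}\le e^{a/2+K}$. So there is a constant $K'$ with $\widetilde{\mathbb P}(\xi(g_Q)>K')\le1/4$. Since $e^{-\Delta(Q)/\eta_j}\le1$, we obtain

$$
\sum_Q\mathbb P\big(\Delta(Q)<K\eta_j,\ \xi(g_Q)\le K'\big)\ge Z_j/2. \tag{B.1}
$$

Let $B_Q$ be the set of continuous functions all of whose maximizers over $\Omega$ lie in $2Q$. A function belongs to at most $2^d$ of these sets. If $\Delta(Q)<K\eta_j$, then $f+g_Q$ exceeds $f^*$ somewhere in $Q$ and equals $f$ outside $2Q$, so $f+g_Q\in B_Q$. By the second identity in (A.1) and by (B.1),

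$$
2^d\ge\sum_Q\mathbb P(f\in B_Q)\ge\sum_Q\mathbb E\big[\mathbf 1\{\Delta(Q)<K\eta_j\}\,e^{-\xi(g_Q)-a/2}\big]\ge e^{-K'-a/2}Z_j/2.
$$

This bounds $Z_j$. ∎

### B.2. Proof of Theorem 4.2

For $M\in\mathbb R$ and a continuous function $\varphi$, define

$$
\mathcal T_M(\varphi)=\bigcup_{j=0}^J\Big\{Q\in\mathcal Q_j:\ \max_Q\varphi\ge M-2\eta_j\Big\}.
$$

This family is closed under taking parents. If nonempty, it is a rooted subtree of the dyadic tree. We first prove that, uniformly in $M$, $J$ and $n\ge1$,

$$
\mathbb P\big(f^*\le M,\ |\mathcal T_M(f)|=n\big)\le2e^{-cn}. \tag{B.2}
$$

Choose an integer $p$ with $2^{-p\nu}\le1/5$. Color each cube of level at most $J$ by its level modulo $p$ and by the parities of its $d$ integer position coordinates. There are $\kappa=p2^d$ colors. Distinct cubes of the same level and color have disjoint doubles.

For a finite set $S$ of cubes, put $g_S=4\sum_{Q\in S}b_Q$, and write $\xi_Q=\xi(4b_Q)$. By Lemma A.1, $\|g_S\|^2\le a|S|$ for a constant $a$.

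*Step 1: disjoint images.* Fix a color class $\mathcal C$. For $S\subseteq\mathcal C$, let

$$
\mathcal A_S=\{\varphi:\ \max_\Omega\varphi\le M,\ S\subseteq\mathcal T_M(\varphi)\}.
$$

We claim that the sets $\mathcal A_S+g_S$ are pairwise disjoint. Suppose that $\varphi+g_S=\varphi'+g_{S'}$, with $\varphi\in\mathcal A_S$, $\varphi'\in\mathcal A_{S'}$ and $S\ne S'$. Take a cube $Q$ of the smallest level $j$ in the symmetric difference. We may assume $Q\in S\setminus S'$.

On $Q$ we have $g_{S\setminus S'}\ge4\eta_j$. The bumps of the level-$j$ cubes in $S'\setminus S$ vanish on $Q$. At each finer level $j+ip$, at most one bump of the class is nonzero at any given point. Hence, on $Q$,

$$
g_{S'\setminus S}\le4\eta_j\sum_{i\ge1}5^{-i}=\eta_j.
$$

It follows that $\max_Q\varphi'\ge\max_Q\varphi+3\eta_j\ge M+\eta_j$. This contradicts $\varphi'\in\mathcal A_{S'}$ and proves the claim.

*Step 2: change of measure.* By disjointness and (A.1),

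$$
\begin{aligned}
1\ge\sum_{S\subseteq\mathcal C}\mathbb P(f\in\mathcal A_S+g_S)
&=\sum_{S\subseteq\mathcal C}\mathbb E\big[\mathbf 1\{f\in\mathcal A_S\}\,e^{-\xi(g_S)-\|g_S\|^2/2}\big]\\
&\ge\mathbb E\Big[\mathbf 1\{f^*\le M\}\prod_{Q\in\mathcal C\cap\mathcal T_M(f)}\big(1+e^{-\xi_Q-a/2}\big)\Big].
\end{aligned}
$$

Let $\psi(z)=\log(1+e^{-z-a/2})$. Hölder's inequality over the $\kappa$ colors yields

$$
\mathbb E\Big[\mathbf 1\{f^*\le M\}\exp\Big(\frac1\kappa\sum_{Q\in\mathcal T_M(f)}\psi(\xi_Q)\Big)\Big]\le1. \tag{B.3}
$$

*Step 3: a union bound over trees.* A rooted subtree is determined by listing the set of children of each node in breadth-first order. So there are at most $2^{2^dn}$ such trees with $n$ nodes. For each fixed tree $S$ of this size, $\sum_{Q\in S}\xi_Q=\xi(g_S)$ is a centered Gaussian variable with variance at most $an$.

Consequently there is a constant $K$ such that, with probability at least $1-e^{-n}$, every tree with $n$ nodes satisfies $\sum_Q\xi_Q\le Kn$. The function $\psi$ is positive, decreasing and convex. On this event, Jensen's inequality gives $\sum_Q\psi(\xi_Q)\ge n\psi(K)$ for every such tree. By (B.3), the probability in (B.2) is at most $e^{-n}+e^{-n\psi(K)/\kappa}$. This proves (B.2).

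*Step 4: choosing the level.* With probability at least $1-e^{-t}/2$, we have $|f^*|\le C\sqrt t$. Let $M$ be the least multiple of $\eta_J$ with $M\ge f^*$. Then $\mathcal T_M(f)$ contains every contending cube of level at most $J$. On the event just mentioned, $M$ takes one of at most $C\sqrt t\,2^{J\nu}$ values. Summing (B.2) over these values and over $n>n_0$ gives

$$
\mathbb P\Big(\sum_{j\le J}N_j>n_0\Big)\le\tfrac12e^{-t}+C\sqrt t\,2^{J\nu}e^{-cn_0}.
$$

Take $n_0$ to be a sufficiently large multiple of $J+t$. ∎

## Appendix C. Proof of Theorem 5.1

If $L<1$, then $m$ is bounded by a constant, and both claims follow from $\mathbb E\|f\|_\infty\le C$. Assume $L\ge1$. Then $J\le CL$ and $\eta_J\le e^{-L}$. We choose $C_1$ large first, and then $c_0$ small.

*The good event.* Let $\mathcal E$ be the event on which:

- (a) $\mathrm{osc}(P)\le\eta_{j+1}/(8(1+D))$ for all $j<J$ and $P\in\mathcal Q_{j+q}$;
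- (b) in every block of every phase $j$, the average noise has absolute value at most $\eta_{j+1}/(8D)$;
- (c) $\sum_{j\le J}N_j\le CL$.

For (a), apply Lemma 3.1 with $t=c2^{2q\nu}$ to at most $2^{(J+q)d}$ cubes. We have $2^{2q\nu}\ge C_1^2L$ and $q\le C2^{q\nu}$. Hence (a) fails with probability at most $e^{-L}$ when $C_1$ is large.

For (b), given the past, the average noise in a block of phase $j$ is $N(0,\sigma^2/n_j)$. There are at most $m=(L/c_0)^{1/\beta}$ blocks. For large $C_1$, condition (b) therefore fails with probability at most $2me^{-2L}\le Ce^{-L}$.

Theorem 4.2 with $t=L$ handles (c). Thus $\mathbb P(\mathcal E^c)\le Ce^{-L}$.

*Correctness on $\mathcal E$.* We show by induction that $A_j$ contains a maximizer of $f$, that $\Delta\le\eta_j$ on $A_j$ when $j\ge1$, and that the safeguard is not used.

Suppose this holds at the start of phase $j$. If $P\in\mathcal Q_{j+q}$ meets $A_j$, then its ancestor in $\mathcal Q_j$ is contending. This includes $j=0$, because $\Delta(\Omega)=0$. So the number of blocks in phase $j$ satisfies

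$$
m_j\le D2^{qd}N_j\le CL^{d/(2\nu)}N_j. \tag{C.1}
$$

By (c), the blocks of phases $0,\dots,j$ and the final block number at most $C_2L^{1/\beta}$, where $C_2$ does not depend on $c_0$. Choose $c_0$ with $C_2c_0^{1/\beta}\le1$. Then this number is at most $m$, and the safeguard is not used.

By (a), (b) and (3.1), we have $|p_P-f|\le\eta_{j+1}/4$ on $A_j\cap P$. Since $A_j$ contains a maximizer, $|U-f^*|\le\eta_{j+1}/4$. At that maximizer, $p_P\ge U-\eta_{j+1}/2$, so it is retained. Every retained point satisfies

$$
f(x)\ge U-\tfrac34\eta_{j+1}\ge f^*-\eta_{j+1}.
$$

This completes the induction.

*The regret.* By the Cauchy–Schwarz inequality, the event $\mathcal E^c$ contributes at most

$$
2T\,\mathbb E\big[\|f\|_\infty\mathbf 1_{\mathcal E^c}\big]\le CTe^{-L/2}.
$$

On $\mathcal E$, the final block contributes at most $T\eta_J\le Te^{-L}$.

Note that $L^{d/(2\nu)}\le Cm^{1-\beta}$ and $L^{1+d/(2\nu)}\le Cm$. Phase $0$ lasts at most $C(m^{1-\beta}+\sigma^2m)$ rounds. Its expected contribution is therefore at most

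$$
C\min\{T,\ m^{1-\beta}+\sigma^2m\}\le C\big(m^{1-\beta}+\sigma\sqrt{mT}\big).
$$

Put $\theta=\sigma\sqrt{m/T}$. On $\mathcal E$, the phases $j\ge1$ with $\eta_j\le\theta$ contribute at most $T\theta$ in total. By (C.1) and Lemma 4.1, the remaining phases contribute at most

$$
\sum_{j\ge1:\,\eta_j>\theta}CL^{d/(2\nu)}\,\mathbb E[N_j]\,n_j\eta_j
\le CL^{d/(2\nu)}\sum_{j:\,\eta_j>\theta}\Big(\eta_j+\frac{\sigma^2L}{\eta_j}\Big)
\le C\big(m^{1-\beta}+\sigma\sqrt{mT}\big).
$$

The last step sums two geometric series; the second is absent when $\sigma=0$. Adding the contributions proves (5.1).

If $\sigma=0$, every $n_j$ equals $1$. On $\mathcal E$, a point of $A_J$ is then evaluated within the first $m$ rounds. Hence $\mathbb E[\mathrm{err}]\le e^{-L}+Ce^{-L/2}$. ∎

## Appendix D. Lower bounds

We use the following coupling twice. Fix the noise sequence and the internal randomness of the algorithm. If $g$ vanishes at every point evaluated in the run on $f$, then by induction on the round, the run on $f+g$ is identical.

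### D.1. Proof of Theorem 6.1

Let $k$ be the least integer with $2^{kd}\ge2m$, and let $\eta=m^{-\beta\nu/d}$. In every run, at least half of the cubes in $\mathcal Q_k$ have no evaluated point in their interior. By averaging and (A.4), there is a deterministic $P\in\mathcal Q_k$ for which the event

$$
B=\{\|f\|_\infty\le\eta,\ \mathcal X\cap\operatorname{int}P=\emptyset\}
$$

has probability at least $\frac12\exp(-C\eta^{-d/\nu})=\frac12\exp(-Cm^\beta)$.

Let $g=3\eta w_P$. By Lemma A.1,

$$
\|g\|^2\le C\eta^2m^{2\nu/d}=Cm^\beta.
$$

On $B$, the run on $f+g$ evaluates only points where $f+g\le\eta$, whereas $(f+g)(x_P)\ge2\eta$. Its error is therefore at least $\eta$. By (A.2),

$$
\mathbb P(B)\le e^{\|g\|^2/2}\,\mathbb P(\mathrm{err}\ge\eta)^{1/2}.
$$

Thus $\mathbb E[\mathrm{err}]\ge\eta\,e^{-Cm^\beta}$. Since $\log(1/\eta)\le Cm^\beta$, the factor $\eta$ can be absorbed into the exponential. ∎

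### D.2. Proof of Theorem 6.2

Put $L=\log(1/\varepsilon)$ and $J=\lfloor c_1L\rfloor$. Let $q$ be the largest integer with $2^{q\nu}\le c_1\sqrt L$. The small constant $c_1$ is chosen in Step 2. For small $\varepsilon$, we have $J,q\ge4$.

*Step 1: regularity at the maximizer.* For $z\in\Omega$ and $2\le j\le J$, define

$$
\omega_j(z)=\eta_j^{-1}\sup\big\{|f(x+u)-2f(x)+f(x-u)|:\ |x-z|_\infty\le2^{-j},\ |u|_\infty\le2^{-j}\big\}.
$$

Since $\nu<2$, second differences vanish on $V$. Lemma 3.1, applied to a cube of side $4\cdot2^{-j}$, gives $\mathbb E\omega_j(z)\le C$.

The sum $\sum_{j=2}^J\omega_j(z)$ is the supremum of a centered Gaussian process, indexed by a sign and a pair $(x,u)$ for each $j$. Because $0<\nu<2$, its variances are at most

$$
\int\Big(\sum_{j=2}^J2^{j\nu}\min\{4,\ d\,4^{-j}|\lambda|^2\}\Big)^2\rho(\lambda)\,d\lambda
\le C\int\min\{|\lambda|,2^J\}^{2\nu}\rho(\lambda)\,d\lambda\le CJ.
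$$

Apply the Borell–TIS inequality and a union bound over the $2^{Jd}$ centers $z$ of cubes in $\mathcal Q_J$. There is a constant $K$, independent of $c_1$, such that with probability at least $1-2^{-J}$, every center satisfies $\sum_j\omega_j(z)\le KJ/4$. Each center then has $\omega_j(z)\le K$ for at least $J/2$ indices $j$.

Suppose that $\mathcal G$ also holds. Let $x^*$ be a maximizer, and let $z$ be the center of a level-$J$ cube containing it. The cubes $H_j=\{x:|x-x^*|_\infty\le2^{-j}\}$ lie in $\Omega$ for $j\ge2$. For $|u|_\infty\le2^{-j}$,

$$
\Delta(x^*+u)\le\Delta(x^*+u)+\Delta(x^*-u)\le\omega_j(z)\eta_j.
$$

Hence

$$
\Delta\le K\eta_j\ \text{ on }H_j\quad\text{for at least }J/2\text{ indices }j\in\{2,\dots,J\}. \tag{D.1}
$$

*Step 2: near-optimal regions must be covered.* For $j\le J$ and $P\in\mathcal Q_{j+q}$, let

$$
B_{j,P}=\{\Delta(x_P)\le K\eta_j,\ \mathcal X\cap\operatorname{int}P=\emptyset\},\qquad g=(K+1)\eta_jw_P.
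$$

Then $\|g\|^2\le C2^{2q\nu}\le Cc_1^2L$. On $B_{j,P}$, the run on $f+g$ has error at least $\eta_j$.

Choose $c_1$ so small that, for all small $\varepsilon$,

$$
\eta_J>\varepsilon,\qquad e^{\|g\|^2/2}\le\varepsilon^{-1/8},\qquad 2^{(J+q)d+1}\le\varepsilon^{-1/8}.
$$

By (A.2) and the hypothesis, $\mathbb P(B_{j,P})\le\varepsilon^{3/8}$. There are at most $2^{(J+q)d+1}$ pairs $(j,P)$. So with probability at least $1-\varepsilon^{1/4}$, none of these events occurs.

*Step 3: counting.* With probability at least $p_0-2^{-J}-\varepsilon^{1/4}\ge p_0/2$, both (D.1) and the conclusion of Step 2 hold. The shell $H_j\setminus H_{j+1}$ contains a cube of side $2^{-j-2}$, and hence at least $(2^{q-2}-1)^d$ cubes of $\mathcal Q_{j+q}$. For the indices in (D.1), each of these cubes has an evaluated point in its interior. The shells are disjoint, so

$$
|\mathcal X|\ge\tfrac J2\,(2^{q-2}-1)^d\ge cL^{1+d/(2\nu)}.\qquad∎
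$$

### D.3. Proof of Theorem 6.4

Let $\alpha=\min(\nu,2)$. For a large integer $k$, put $h=2^{-k}$ and $\varepsilon=h^\alpha/k$. Let $N$ be the number of cubes $Q\in\mathcal Q_k$ with $\Delta(Q)<\varepsilon$.

*Step 1: $\mathbb EN\le C$.* For $\nu\le2$, this follows from Lemma 4.1. For $\nu>2$, fix a smooth compactly supported $\chi$ that equals $1$ on $\Omega$, and set

$$
g_Q(x)=-\chi(x)|x-x_Q|^2/k.
$$

Then $\|g_Q\|\le C/k$. If $\Delta(Q)<\varepsilon$, every maximizer $x$ of $f+g_Q$ over $\Omega$ satisfies $|x-x_Q|^2\le(1+d/4)h^2$. A given function has this property for at most $C$ cubes $Q$. Thus (A.1) gives

$$
C\ge\sum_Q\mathbb E\big[\mathbf 1\{\Delta(Q)<\varepsilon\}\,e^{-\xi(g_Q)-\|g_Q\|^2/2}\big]\ge c\Big(\mathbb EN-\sum_Q\mathbb P(\xi(g_Q)>1)\Big).
$$

The last sum is at most $2^{kd}e^{-ck^2}\le C$, which proves the claim.

*Step 2: a separating translation.* Choose a constant $N_*$ with $\mathbb P(N>N_*)\le p_0/8$. Let $e_1$ be the first coordinate vector. Call an integer $i$ *bad* if, for some $x$, both $x$ and $x+ihe_1$ lie in $\Omega$ and have gap less than $\varepsilon$.

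Each ordered pair of cubes accounts for at most three bad integers, so there are at most $3N^2$ in total. Let $I=\lceil24N_*^2/p_0\rceil$. By averaging, some deterministic $i\in\{1,\dots,I\}$ is bad with probability at most $p_0/4$. Fix this $i$, and set

$$
u=ihe_1,\qquad \tilde f=f(\cdot+u).
$$

The field $f(x+u)-2f(x)+f(x-u)$ satisfies (A.3). Its variance is at most

$$
\int\min\{16,|u|^4|\lambda|^4\}\rho(\lambda)\,d\lambda\le Ch^{2\alpha}k.
$$

By Dudley's bound and Markov's inequality, its absolute value on $\Omega'$ is at most $B=C_3h^\alpha k$ with probability at least $1-p_0/4$, for a constant $C_3\ge1$.

Let $\mathcal G'$ be the event that this bound holds, that $\mathcal G$ holds, and that $i$ is not bad. Then $\mathbb P(\mathcal G')\ge p_0/2$. On $\mathcal G'$, for large $k$, we have $\max_\Omega\tilde f=f^*$ and

$$
\max\{f^*-f(x),\ f^*-\tilde f(x)\}\ge\varepsilon\qquad\text{for all }x\in\Omega. \tag{D.2}
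$$

When $x+u\in\Omega$, this holds because $i$ is not bad. Otherwise it follows from the definition of $\mathcal G$.

*Step 3: the two functions are close where the gap is small.* Work on $\mathcal G'$ and fix $x\in\Omega$. Put $\phi(l)=f^*-f(x+lu)$ and $n=\lfloor\sqrt{\Delta(x)/B}\rfloor+1$. Since $\Delta(x)\le3$ and $B\ge h^2k$, we have $n|u|\le1$ for large $k$. So $\phi(l)\ge0$ for $|l|\le n$.

Summing second differences gives

$$
0\le\phi(\pm n)\le\phi(0)\pm n\big(\phi(1)-\phi(0)\big)+n^2B.
$$

Hence $|\phi(1)-\phi(0)|\le\Delta(x)/n+nB\le2\sqrt{B\Delta(x)}+B$. Squaring,

$$
|f(x)-\tilde f(x)|^2\le8B\Delta(x)+2B^2. \tag{D.3}
$$

*Step 4: testing.* For large $T$, choose $k$ so that $cT^{-1/2}\le B\le T^{-1/2}$. Then $k\le C\log T$ and $cT^{-1/2}/\log^2T\le\varepsilon\le B$.

For a fixed function $\varphi$, let $R(\varphi)$ be the expected regret on $\varphi$, and let $\mathsf P_\varphi$ be the law of the run. Fix a path $f$ in $\mathcal G'$, and suppose that $R(f)\le T\varepsilon$. The chain rule for relative entropy and (D.3) give

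$$
\mathrm{KL}(\mathsf P_f\,\|\,\mathsf P_{\tilde f})\le\frac{8BR(f)+2B^2T}{2\sigma^2}\le\frac5{\sigma^2}.
$$

Let $A$ be the event that $f^*-f(x_t)\ge\varepsilon$ in at least $T/2$ rounds. The Bretagnolle–Huber inequality [17, Theorem 14.2] states that $\mathsf P_f(A)+\mathsf P_{\tilde f}(A^c)\ge\frac12e^{-\mathrm{KL}}$. Together with (D.2), this gives

$$
R(f)+R(\tilde f)\ge\tfrac14e^{-5/\sigma^2}\,T\varepsilon.
$$

The same inequality holds trivially if $R(f)>T\varepsilon$. Finally, $\tilde f$ has the same law as $f$ by stationarity. Integrating over $\mathcal G'$ yields

$$
2R_T\ge\frac{p_0}8\,e^{-5/\sigma^2}\,T\varepsilon\ge c_\sigma\frac{\sqrt T}{\log^2T}.\qquad∎
$$
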